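# Dimension matters: The Error of Differentially Private Continual Summation with Random Arrival Times

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the private release of $T$ running sums when each record arrives at a hidden, uniformly random step and contributes a vector in the unit ball of $\mathbb R^d$. The mechanism receives the sum of the contributions at each step, and the number of records is unrestricted. For fixed privacy parameters $0<\epsilon\le 1$, $0<\delta\le 1/2$ and large $T$, we show that the optimal mean squared error per coordinate, over all such mechanisms, is

$$\Theta\left(d\,\log\Big(1+\frac{\log T}{d}\Big)\right)$$

in every dimension $d$. For scalar streams, the optimal expected maximum error is $\Theta(\log\log T)$. Every mechanism that adds data-independent Gaussian noise has error $\Omega(\log T)$ in both measures. Gaussian factorization mechanisms are therefore exponentially suboptimal in fixed dimension, and they attain the optimal order exactly when $d=\Omega(\log T)$. Our mechanism combines Gaussian noise with short-lived dummy records. Our lower bounds rest on an inequality showing that noise of size $E$ can hide only $O(1+E)$ bits about the position of a jump.

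## 1 Introduction

A health authority that publishes running totals of self-reported measurements reuses each report in every later release. So does a learning algorithm that publishes running sums of gradients. Differential privacy under continual observation [DNPR10, CSS11] asks how much accuracy this reuse must cost.

Henzinger and Upadhyay [HU22] gave a fine-grained answer for the *factorization mechanism*. Let $M_{\mathsf{count}}$ be the $T\times T$ lower-triangular all-ones matrix. The mechanism writes $M_{\mathsf{count}}=LR$ and releases $L(Rx+z)$ with Gaussian $z$. Its error is governed by the completely bounded norm $\|M_{\mathsf{count}}\|_{\mathsf{cb}}=\frac1\pi\log T+O(1)$, which their explicit factorization attains up to an additive constant. The result is mean squared error $O(\log^2T)$ and maximum error $O(\log^{3/2}T)$. For fixed $\epsilon$ and small fixed $\delta$, no mechanism improves on these orders [HUU23, BDL26, HL26].

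These lower bounds assume that the adversary knows when the targeted record would arrive. Often it does not, and in private training the arrival step is randomized on purpose. A line of work combines this randomness with factorization mechanisms [CGST24, CGH+25, SK26], and it lowers both errors to $O(\log T)$ [CGST24]. This leads to our question:

> When arrival times are random, how must the error grow with the length of the stream, and is factorization still the right mechanism?

For a matrix $A$, we write $A[i,:]$ for a row, $A[:,i]$ for a column and $\|A\|_F$ for the Frobenius norm. The Euclidean norm is $|\cdot|$, and logarithms are natural. We write $h_j=M_{\mathsf{count}}[:,j]$ for the unit jump at time $j$.

We work in the one-epoch *random allocation* model, also called balls-in-bins [CGH+25, FS25]. Each record is assigned, secretly and independently, to a uniform step in $[T]$. At step $t$, an analyst chooses a query $g_t$ that maps records to the unit ball of $\mathbb R^d$. The query may depend on earlier outputs. The mechanism $\mathcal A$ receives only $x[t,:]$, the sum of $g_t$ over the records assigned to step $t$, and outputs an estimate of $(M_{\mathsf{count}}x)[t,:]$.

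The mechanism is *$(\epsilon,\delta)$-private* if, for every analyst and every two datasets that differ by adding or removing a record, the output laws satisfy $P(S)\le e^\epsilon P'(S)+\delta$ for all events $S$. Its errors are

$$\mathsf{mse}(\mathcal A)=\sup\ \mathbb E\,\frac{\|\mathcal A(x)-M_{\mathsf{count}}x\|_F^2}{Td},\qquad \mathsf{err}_\infty(\mathcal A)=\sup\ \mathbb E\,\|\mathcal A(x)-M_{\mathsf{count}}x\|_\infty ,$$

the second being used for $d=1$. The suprema are over analysts and over datasets of every size.

### 1.1 Our results

Throughout, $T\ge2$, $0<\epsilon\le1$, $0<\delta\le1/2$, and

$$\ell=\log(4/\delta),\qquad B(T,d)=d\log\Big(1+\frac{\log T}{d}\Big).$$

The letters $c,C$, with or without subscripts, denote positive absolute constants.

**Bounding the mean squared error.** Our first result determines the dependence on both the stream length and the dimension.

**Theorem 1.** *In the random allocation model, for every $d\ge1$,*

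$$c\,B(T,d)-1\ \le\ \inf_{\mathcal A}\mathsf{mse}(\mathcal A)\ \le\ C\Big(B(T,d)+\frac{\ell}{\epsilon^2}+\ell\log\ell\Big),$$

*where the infimum is over all $(\epsilon,\delta)$-private mechanisms. The upper bound holds at each step separately. The lower bound holds even if the queries are non-adaptive and the mechanism sees all of $x$ in advance.*

The quantity $B(T,d)$ has order $\log\log T$ for fixed $d$, and it has order $\log T$ exactly when $d=\Omega(\log T)$. The privacy parameters enter the upper bound only through additive terms that do not depend on $T$.

**Bounding the maximum error.** Our second result concerns the error measure studied in [HU22].

**Theorem 2.** *In the same model with $d=1$,*

$$c\log(1+\log T)-1\ \le\ \inf_{\mathcal A}\mathsf{err}_\infty(\mathcal A)\ \le\ C\Big(\log(1+\log T)+\frac{\sqrt\ell}{\epsilon}+\ell\log\ell\Big).$$

We prove both upper bounds with two extensions.

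- The arrival steps may follow unknown non-uniform laws, provided that they are independent and give each step probability at most $K/T$ for a known $K\ge1$. Then $\epsilon$ is replaced by $\epsilon/\sqrt K$ in the error bounds.
- If all contributions lie in a known set of $m$ vectors, the term depending on $T$ can be replaced by $\log m$. In particular, the error of counting bits does not grow with $T$.

The mechanism cuts time into blocks, of which there are $\mathrm{polylog}(T)$ when $d,\epsilon,\delta$ are fixed. Inside the blocks it inserts dummy records with values from a net of the unit ball, so that a real jump has many look-alikes. A very small Gaussian noise hides the difference between a real value and the nearest net point. Each dummy is withdrawn at the end of its block, so the dummies do not accumulate. A real record is never withdrawn, and Gaussian noise on a tree over the blocks hides this difference. That tree has depth $O(\log\log T)$.

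For the lower bounds, we first show that an accurate release lets the adversary list $e^{O(1+\text{error})}$ candidate arrival times (Lemma 1). At each candidate, the Hilbert matrix estimates the value of the jump. Privacy requires that a random value often match a candidate by chance. This forces the list to have size $e^{\Omega(B(T,d))}$.

**The limits of factorization.** Lemma 1 also shows that the non-Gaussian noise is necessary.

**Theorem 3.** *Suppose that $\mathcal A(x)=M_{\mathsf{count}}x+Z$ is $(\epsilon,\delta)$-private in the random allocation model, where $Z$ is Gaussian and independent of the data. Then $\mathsf{mse}(\mathcal A)\ge c\log T-1$ in every dimension, and $\mathsf{err}_\infty(\mathcal A)\ge c\log T-1$ for $d=1$.*

For fixed $\epsilon,\delta$, a Gaussian special case of our mechanism matches Theorem 3. We do not determine the leading constants in these theorems, and we do not claim that the dependence on $\epsilon$ and $\delta$ is optimal.

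### 1.2 Detailed Comparison with Previous Works

For scalar streams, fixed $\epsilon$ and small fixed $\delta$, the optimal errors are as follows.

| Arrival times | Mechanisms | Mean squared error | Maximum error | Lower bound |
|---|---|---|---|---|
| known | all | $\Theta(\log^2T)$ | $\Theta(\log^{3/2}T)$ | [HUU23, BDL26, HL26] |
| random | additive Gaussian | $\Theta(\log T)$ | $\Theta(\log T)$ | Theorem 3 |
| random | all | $\Theta(\log\log T)$ | $\Theta(\log\log T)$ | Theorems 1 and 2 |

The closest earlier result is by Choquette-Choo, Ganesh, Steinke and Thakurta [CGST24]. They show that, under shuffling and for non-adaptive queries, the binary tree mechanism is private with a noise multiplier independent of $T$. The Gaussian part of our mechanism exploits the same effect, and our treatment of adaptive queries follows their dimension reduction. Later work gives privacy accountants for Gaussian matrix mechanisms under random allocation [CGH+25, SK26]. By Theorem 3, no accountant or factorization can bring these mechanisms below order $\log T$. We know of no earlier $o(\log T)$ bound for real-valued contributions.

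Hiding a record among random look-alikes is familiar from the shuffle model [BBGN19, GKMP20]. Feldman, McMillan and Talwar [FMT26] use dummies in the setting of observable batch sizes. What is specific to our construction is that the dummies expire and that the Gaussian tree hides their expiry. The analysis uses size-biasing and truncation, which are standard for multiplicative cascades [KP76, Ber17].

Our reduction to data-independent noise adapts an idea of Bhaskara et al. [BDKT12]. Randomized tree decoders appear in the lower bounds of [GKK+23, BDL26], and a related score appears in [HL26]. Telescoping the maxima of the noise over scales is also an idea from [BDL26]. The decoder of [BDL26] needs to beat uniform guessing by a factor exponential in the tree height. We need a success probability that depends only on the size of the noise, and not on $T$.

## 2 Concepts from probability and operator theory

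**Likelihood ratios.** Define the convex, $1$-Lipschitz function $\varphi(y)=(|y-1|-\epsilon/2)_+$. Let $P$ have density $F$ with respect to $P'$. For every event $S$,

$$P(S)-e^\epsilon P'(S)\le\mathbb E_{P'}(F-e^\epsilon)_+,\qquad P'(S)-e^\epsilon P(S)\le e^\epsilon\,\mathbb E_{P'}(e^{-\epsilon}-F)_+ .$$

Since $1-e^{-\epsilon}\ge\epsilon/2$, both privacy inequalities follow from

$$\mathbb E_{P'}\,\varphi(F)\le\delta/3. \tag{1}$$

**Concentration.** We use the following standard facts.

1. If $\zeta$ is standard Gaussian and $f$ is $\lambda$-Lipschitz, then $\mathbb Ee^{\theta(f(\zeta)-\mathbb Ef(\zeta))}\le e^{\theta^2\lambda^2/2}$ for all real $\theta$.
2. If $U$ is Poisson with mean $\nu$, then $\mathbb Ee^{\theta(U-\nu)}\le e^{\nu\theta^2}$ for $|\theta|\le1$.
3. A walk with independent centered Gaussian increments of total variance $V$ ever exceeds $y>0$ with probability at most $e^{-y^2/(2V)}$.
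4. Among $n$ centered Gaussians of variance at most $V$, the largest absolute value has expectation at most $\sqrt{2V\log(2n)}$.

**The Hilbert matrix.** Let $Q[j,t]=1/(t-j)$ for $t\ne j$, and let $Q[j,j]=0$. This is the matrix used in [HU22] to bound $\|M_{\mathsf{count}}\|_{\mathsf{cb}}$ from below. Hilbert's inequality bounds its operator norm, and its response to a jump is a harmonic number:

$$\|Q\|\le\pi,\qquad (Qh_j)[j]=H_{T-j}:=\sum_{k=1}^{T-j}\frac1k\ \ge\ \log(T-j+1). \tag{2}$$

## 3 Proofs of the Main Results

We begin with two lemmas. A *decoder* is a Borel map that assigns to each $y\in\mathbb R^T$ numbers $q_y(j)>0$, $j\in[T]$, with sum at most $1$.

**Lemma 1 (Locating a jump).** *There is a decoder such that, for all $z\in\mathbb R^T$ and $a\ge1/2$,*

$$\frac1T\sum_{j=1}^T\log\frac1{q_{z+ah_j}(j)}\ \le\ C_0\Big(1+\frac{|z|^2}{T}\Big).$$

*There is a second decoder for which the same average is at most $C_0(1+\|z\|_\infty)$.*

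*Proof.* Pad all vectors with zeros on the left to a length $T'\in[T,2T)$ that is a power of two, and arrange the positions on a cycle. For an arc $I$, let $I^-$ and $I^+$ be the arcs of the same length just before and after it, and put $3I=I^-\cup I\cup I^+$. Let $f(y,I)$ be the mean of $y$ on $I$ for the first decoder, and the maximum of $y$ on $I$ for the second. Put

$$D(y,I)=f(y,I^+)-f(y,I^-).$$

Fix one of the $T'$ rotations of the dyadic tree of arcs.

*The decoder.* Let $\omega(I)=1$ if $D(y,I)\ge1/4$, and $\omega(I)=1/4$ otherwise. At a leaf, put $\mu(I)=\omega(I)$. At a node with children $I',I''$, put

$$\mu(I)=\omega(I)\min\{1,\ \mu(I')+\mu(I'')\}.$$

Define

$$q_y(j)=\prod_{I\ni j}\omega(I)\ \Big/\prod_{I\ni j,\ I\text{ not a leaf}}\max\{1,\ \mu(I')+\mu(I'')\}.$$

Since $\min\{1,s\}=s/\max\{1,s\}$, induction from the leaves shows that the sum of $q_y(j)$ over all leaves is $\mu(\text{root})\le1$.

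*Bad nodes.* Call a node $I$ *bad* if it is a leaf, if $3I$ contains position $T$, or if $|D(z,I)|\ge1/4$. This notion does not depend on $j$. Let $y=z+ah_j$, and let $I$ be a node that is not bad.

- If $j\in I$, then $D(y,I)=D(z,I)+a$, so $\omega(I)=1$.
- If $j\notin3I$, then $D(y,I)=D(z,I)$, so $\omega(I)=1/4$.

Let $S$ range over the siblings of the nodes containing $j$. Because $\mu\le1$, each factor in the denominator of $q_y(j)$ is at most $1+\mu(S)$. Hence

$$\log\frac1{q_y(j)}\le(\log4)\cdot\#\{\text{bad }I\ni j\}+\sum_S\mu(S). \tag{3}$$

Unfold the recursion for $\mu(S)$ until it reaches bad nodes, which it must because leaves are bad. This gives

$$\mu(S)\le\sum_{I\text{ a maximal bad node in }S}\ \ \prod_{I\subsetneq \hat I\subseteq S}\omega(\hat I).$$

Fix such an $I$, and let $\rho=\mathrm{dist}(j,I)/|I|$, with distance measured on the cycle. An ancestor $\hat I$ of length $2^k|I|$ can have $j\in3\hat I$ only if $2^k\ge\rho/2$. Since $j\in3S$, the ancestors with $2\le2^k<\rho/2$ lie inside $S$. They are not bad, so each has weight $1/4$. There are at least $\log_2\rho-2$ of them, so the product is at most $\min\{1,16/\rho^2\}$. Therefore (3) yields

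$$\log\frac1{q_y(j)}\le2\sum_{I\text{ bad}}\min\Big\{1,\frac{16|I|^2}{\mathrm{dist}(j,I)^2}\Big\}.$$

For a fixed $I$, the minimum sums over $j$ to at most $17|I|$. Thus

$$\frac1T\sum_{j=1}^T\log\frac1{q_{z+ah_j}(j)}\le68\sum_{I\text{ bad}}\frac{|I|}{T'}. \tag{4}$$

*Counting bad nodes.* The leaves contribute $1$ to the sum on the right of (4). Each level has at most three nodes with $T\in3I$, and these contribute at most $6$ in total. For the remaining nodes we average over the rotation.

Write $f(I)=f(z,I)$, and let $\mathrm{avg}_i$ denote the average over all arcs of length $2^i$, where $2^i\le T'/2$. For means and maxima, respectively,

$$(f(I^+)-f(I))^2=2f(I)^2+2f(I^+)^2-4f(I\cup I^+)^2,$$

$$|f(I^+)-f(I)|=2f(I\cup I^+)-f(I)-f(I^+).$$

Apply $\mathrm{avg}_i$ and sum over $i$. The right sides telescope to at most $4|z|^2/T$ and $4\|z\|_\infty$, respectively. Since $D(z,I)$ is a sum of two adjacent differences,

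$$\sum_i\mathrm{avg}_i\,D(z,I)^2\le\frac{16|z|^2}T\quad\text{for means},\qquad\sum_i\mathrm{avg}_i\,|D(z,I)|\le8\|z\|_\infty\quad\text{for maxima}.$$

By Markov's inequality, the sum on the right of (4), averaged over rotations, is at most $7+256|z|^2/T$ or $7+32\|z\|_\infty$, respectively. The average of $q_y$ over all rotations is the required decoder, by convexity of $-\log$. ∎

**Lemma 2 (Data-independent noise).** *Let $\mathcal A$ be $(\epsilon,\delta)$-private for non-adaptive queries, with $\mathsf{mse}(\mathcal A)<\infty$. Then there is a random $Z\in\mathbb R^{T\times d}$ with $\mathbb E\|Z\|_F^2\le Td\cdot\mathsf{mse}(\mathcal A)$ such that*

$$\Pr[Z+h_Jg^\top\in S]\le e^\epsilon\Pr[Z\in S]+\delta \tag{5}$$

*for all $|g|\le1$ and all Borel sets $S$. Here $J$ is uniform on $[T]$ and independent of $Z$. If instead $d=1$ and $\mathsf{err}_\infty(\mathcal A)<\infty$, the same holds with $\mathbb E\|Z\|_\infty\le\mathsf{err}_\infty(\mathcal A)$.*

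*Proof.* Let a record be a list of $T$ vectors, and let query $t$ return the $t$-th vector. Draw $x$ uniformly from $[0,R]^{T\times d}$. Take $n\ge TR\sqrt d$ copies of the record whose $t$-th vector is $Tx[t,:]/n$. If $n_t$ copies arrive at step $t$, the stream is $X[t,:]=(Tn_t/n)\,x[t,:]$.

Let $R\to\infty$, with $n$ growing fast enough that $X-x\to0$ in probability. Given the $n_t$, the stream $X$ is uniform on a box. With probability $1-o(1)$, all sides of this box are $R(1+o(1))$. Hence any fixed translate of $X$ is within total variation distance $o(1)$ of $X$.

The variables $Z_R=\mathcal A(X)-M_{\mathsf{count}}X$ satisfy the stated moment bound, so a subsequence converges in law to some $Z$. By Fatou's lemma, $Z$ satisfies the bound too.

Now add a record all of whose vectors equal $g$. The stream becomes $X'=X+e_Jg^\top$. For a Lipschitz function $\psi$ with values in $[0,1]$, privacy for each fixed $x$ gives

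$$\mathbb E\psi(\mathcal A(X')-M_{\mathsf{count}}x)\le e^\epsilon\,\mathbb E\psi(\mathcal A(X)-M_{\mathsf{count}}x)+\delta .$$

Replacing $x$ by $X$ changes each side by $o(1)$. The left side then equals $\mathbb E\psi(\mathcal A(X')-M_{\mathsf{count}}X'+h_Jg^\top)$. By the total variation bound, applied for each value of $J$, this is $\mathbb E\psi(Z_R+h_Jg^\top)+o(1)$. In the limit,

$$\mathbb E\psi(Z+h_Jg^\top)\le e^\epsilon\,\mathbb E\psi(Z)+\delta.$$

Approximating indicators gives (5) for closed sets, and inner regularity extends it to Borel sets. ∎

### 3.1 Proof of Upper Bounds

One mechanism gives all the upper bounds. Suppose that each arrival law gives every step probability at most $K/T$. Suppose also that every contribution is within distance $\eta\in[0,1]$ of a set $\mathcal W$ of $m$ points in the unit ball. Let $\gamma>0$ be a sufficiently small absolute constant. Put $N=\lceil\log_2T\rceil$ and $b=\lceil\log_2(K/\epsilon^2)\rceil$, and let $r\ge1$ be an integer with

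$$m\,e^{(r+1)/4}\,2^{-r}\le\gamma/\ell. \tag{6}$$

This holds for every $r\ge C(\log m+\log\ell)$.

**The tree.** Take $2^{b+r+N}$ *slots*. Step $t$ consists of the $t$-th group of $2^{b+r}$ consecutive slots. For $0\le i\le r+N$, the *nodes of level $i$* are the $2^{b+i}$ dyadic intervals of $2^{r+N-i}$ slots. The nodes of level $r$ are the *blocks*.

For a slot $s$, let $\mathcal D(s)$ be the set of maximal nodes contained in $[1,s]$. It has at most $2^b$ nodes of level $0$ and at most one node of each other level. Let $s^-$ be the largest multiple of $2^N$ that is at most $s$. The nodes of $\mathcal D(s)$ of level at most $r$ partition $[1,s^-]$, and the other nodes partition $(s^-,s]$.

**The noise.** Define

$$v_i=\frac{\gamma(i+1)}{\ell+i+1},\quad\sigma_i=\frac1{\sqrt{v_i}}\quad(i\le r),\qquad\qquad v_i=\frac{(r+1)v_r}{N},\quad\sigma_i=\frac\eta{\sqrt{v_i}}\quad(i>r).$$

For each node $I$, draw $\xi_I\sim\mathcal N(0,\mathbb I_d)$. For each slot $j$ and each $w\in\mathcal W$, draw a Poisson number $U_{j,w}$ of dummies, with mean $\nu=1/(m2^N)$. All draws are independent, so each block contains a Poisson number of dummies with mean $1$. Writing $i(I)$ for the level of $I$, set

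$$Z(s)=\sum_{I\in\mathcal D(s)}\sigma_{i(I)}\,\xi_I+\sum_{s^-<j\le s}\ \sum_{w\in\mathcal W}U_{j,w}\,w. \tag{7}$$

At step $t$, the mechanism outputs $(M_{\mathsf{count}}x)[t,:]+Z(t2^{b+r})$.

**Lemma 3.** *This mechanism is $(\epsilon,\delta)$-private.*

*Proof.* Fix the analyst's coins and the arrival steps of all records except the added one. It suffices to prove privacy under this conditioning. Assign the added record to a uniform slot of its step. Let $p_j$ be the probability of slot $j$, and let $p(I)=\sum_{j\in I}p_j$. Since $T>2^{N-1}$,

$$p(I)\le2K\,2^{-b-i(I)}\le2\epsilon^2\,2^{-i(I)}. \tag{8}$$

*Step 1: the likelihood ratio.* Suppose that the record arrives in slot $j$ with contribution $g=w_j+\eta g'$, where $w_j\in\mathcal W$ and $|g'|\le1$. For $I\ni j$, put $g_{I,j}=g$ if $i(I)\le r$, and $g_{I,j}=g'$ otherwise. Consider the following change to the noise variables: add $\sqrt{v_{i(I)}}\,g_{I,j}$ to $\xi_I$ for every $I\ni j$, and add $1$ to $U_{j,w_j}$.

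By (7), this changes $Z(s)$ by $g$ if $j\le s^-$, by $\eta g'+w_j=g$ if $s^-<j\le s$, and by $0$ if $j>s$. So it has exactly the effect of the added record. The outputs are therefore a fixed function of the noise variables, which are changed in this way if the record is present and unchanged otherwise.

Order the variables by time, giving $U_{j,\cdot}$ time $j$ and giving $\xi_I$ the time of the last slot of $I$. The vectors $w_j$ and $g_{I,j}$ are functions of the variables with time less than $j$. By the chain rule, the changed variables have the following density with respect to the unchanged ones:

$$F=\sum_jp_j\,\frac{U_{j,w_j}}\nu\prod_{I\ni j}L_{I,j},\qquad L_{I,j}=\exp\Big(\sqrt{v_{i(I)}}\,\langle g_{I,j},\xi_I\rangle-\tfrac12v_{i(I)}|g_{I,j}|^2\Big).$$

It remains to prove (1).

*Step 2: removing adaptivity.* Take fresh independent variables $U_j$, Poisson with mean $\nu$, and $\zeta_I$, standard Gaussian. Put

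$$L_I=e^{\sqrt{v_{i(I)}}\,\zeta_I-v_{i(I)}/2},\qquad\Lambda_I=\prod_{\hat I\supseteq I}L_{\hat I},\qquad F^*=\sum_jp_j\frac{U_j}\nu\Lambda_{\{j\}}.$$

We claim that $\mathbb E\varphi(F)\le\mathbb E\varphi(F^*)$. Replace the factors of $F$ by the fresh ones in reverse time order. At each replacement, condition on all earlier variables and on the fresh variables already introduced.

Replacing $U_{j,w_j}$ by $U_j$ does not change the conditional law. When $\xi_I$ is replaced, the current expression has the form $y_0+\sum_{j\in I}y_jL_{I,j}$ with fixed $y_j\ge0$. Let $y=\sum_{j\in I}y_j$, which we may assume positive. Then

$$\mathbb E\varphi\Big(y_0+\sum_{j\in I}y_jL_{I,j}\Big)\le\sum_{j\in I}\frac{y_j}y\,\mathbb E\varphi(y_0+yL_{I,j})\le\mathbb E\varphi(y_0+yL_I).$$

Both steps use Jensen's inequality. For the second, note that $|g_{I,j}|\le1$, so $L_I$ has the law of $L_{I,j}$ times an independent factor of mean $1$. This proves the claim.

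*Step 3: truncation.* Let $k_i=\min\{i,r\}+1$ and $\beta_i=e^{k_i/8}$. From the top of the tree down, define

$$\tilde\Lambda_I=\min\{\beta_{i(I)},\ \tilde\Lambda_{\mathrm{parent}(I)}L_I\},$$

where the parent value is $1$ at level $0$. Then $\tilde\Lambda_{\{j\}}\le\Lambda_{\{j\}}$, with equality unless $\Lambda_I>\beta_{i(I)}$ for some $I\ni j$.

Under the probability measure with density $\Lambda_{\{j\}}$, the values $\log\Lambda_I$ along the path to $j$ form a Gaussian walk. At level $i$, it has mean $V_i/2$ and variance

$$V_i=v_0+\dots+v_i\le\frac{2\gamma k_i^2}{\ell+k_i}.$$

For $\gamma\le1/16$, the mean is at most $k_i/16$. Apply Fact 3 once for each value $k$ of $k_i$, with threshold $k/16$. For $\gamma\le2^{-11}$, this gives

$$\mathbb E\big(\Lambda_{\{j\}}-\tilde\Lambda_{\{j\}}\big)\le\sum_{k\ge1}\exp\Big(-\frac{\ell+k}{1024\gamma}\Big)\le\frac\delta{16}. \tag{9}$$

*Step 4: concentration.* Let $S_{-1}=1$, and put

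$$S_i=\sum_{i(I)=i}p(I)\tilde\Lambda_I,\qquad\tilde F=\sum_jp_j\frac{U_j}\nu\tilde\Lambda_{\{j\}}.$$

Write $\mathbb E_{i-1}$ for expectation given the Gaussians of levels less than $i$. Consider the sum of martingale differences

$$W=\sum_{i=0}^{r+N}(S_i-\mathbb E_{i-1}S_i)+(\tilde F-S_{r+N}).$$

We have

$$F^*-1-W=(F^*-\tilde F)-\sum_{i=0}^{r+N}(S_{i-1}-\mathbb E_{i-1}S_i).$$

Both $F^*-\tilde F$ and the last sum are nonnegative. Each has expectation $1-\mathbb ES_{r+N}$, which is at most $\delta/16$ by (9). Hence

$$\mathbb E\varphi(F^*)\le\mathbb E\varphi(1+W)+\delta/8. \tag{10}$$

Given the earlier levels, the variables $\tilde\Lambda_I$ of level $i$ are independent, and each is a $\sqrt{v_i}\,\beta_i$-Lipschitz function of $\zeta_I$. By (8), the sum of $p(I)^2$ over level $i$ is at most $2\epsilon^22^{-i}$. By Fact 1, the $i$-th difference therefore has conditional moment generating function at most $\exp(\theta^2\epsilon^2v_i\beta_i^22^{-i})$. Since $e^{1/4}<2$,

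$$\sum_iv_i\beta_i^22^{-i}\le\frac\gamma\ell\Big(\sum_{i\ge0}(i+1)e^{(i+1)/4}2^{-i}+(r+1)^2e^{(r+1)/4}2^{-r}\Big)\le\frac{C_1\gamma}\ell,$$

where $C_1$ does not depend on $\gamma$.

The last difference is $\sum_j\alpha_j(U_j-\nu)$, where $\alpha_j=p_j\tilde\Lambda_{\{j\}}/\nu$. By (8), $p_j/\nu\le2\epsilon^2m2^{-r}$. By (6), both $\max_j\alpha_j$ and $\nu\sum_j\alpha_j^2$ are then at most $2\gamma\epsilon^2/\ell$.

Take $\theta=4\ell/\epsilon$. Then $\theta\alpha_j\le1$, so Fact 2 applies, and for small $\gamma$ we get

$$\mathbb Ee^{\pm\theta W}\le\exp\big(\theta^2(C_1+2)\gamma\epsilon^2/\ell\big)\le e^\ell .$$

Since $y_+\le e^{\theta y}/\theta$ and $\theta\ge8$,

$$\mathbb E\varphi(1+W)\le\frac2\theta\,e^{\ell-\theta\epsilon/2}\le\frac{e^{-\ell}}4=\frac\delta{16}.$$

Together with (10) and Step 2, this proves (1). ∎

#### 3.1.1 Proof of the Upper Bound in Theorem 1

We bound the parts of (7) separately, coordinate by coordinate.

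- Level $0$ contributes variance at most $2^b/v_0=O(K\ell/\epsilon^2)$.
- Levels $1,\dots,r$ contribute at most $\sum_{i=1}^r1/v_i=O(r+\ell\log(r+1))=O(r+\ell\log\ell)$. The last step uses $\ell\log\frac{r+1}\ell\le r+1$.
- The remaining levels contribute at most $\eta^2N^2/((r+1)v_r)$.
- The norm of the dummy term is at most the number of dummies in one block, whose second moment is $2$.

Hence the mean squared error per coordinate, at every step, is

$$O\Big(\frac{K\ell}{\epsilon^2}+r+\ell\log\ell+\Big(\frac{\eta N}{r}\Big)^2(\ell+r)\Big). \tag{11}$$

If $d<N$, take $\eta=(d/N)^2$ and let $\mathcal W$ be an $\eta$-net of the unit ball with $m\le(3/\eta)^d$. If $d\ge N$, take $\eta=1$ and $\mathcal W=\{0\}$. In both cases, $\log m$ and $\min\{d,N\}$ are $O(B(T,d))$.

Let $r$ be the least integer that satisfies (6) and is at least $\min\{d,N\}$. Then $r=O(B(T,d)+\log\ell)$ and $\eta N\le r$, so (11) gives the theorem.

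If the contributions lie in a known set of $m$ vectors, take that set as $\mathcal W$, with $\eta=0$ and $r=O(\log m+\log\ell)$. ∎

#### 3.1.2 Proof of the Upper Bound in Theorem 2

Use the same parameters with $d=1$, so that $\eta\le N^{-2}$. We bound the expected maximum of each part of (7).

- Level $0$ is a random walk. By Doob's inequality, it contributes $O(\sqrt{K\ell}/\epsilon)$.
- Levels $1,\dots,r$ produce at most $2^{b+r}$ distinct Gaussians of variance $O(r+\ell\log\ell)$. By Fact 4, they contribute $O(b+r+\ell\log\ell)$.
- The remaining levels produce $T$ Gaussians of variance $O((\ell+r)/N)$. They contribute $O(\sqrt{\ell+r})$.
- The dummy term is at most the largest of $2^{b+r}$ Poisson variables of mean $1$. By Fact 2 with $\theta=1$, it contributes $O(b+r)$.

Since $b=O(\sqrt K/\epsilon)$, the total is $O(r+\sqrt{K\ell}/\epsilon+\ell\log\ell)$, as required. ∎

The choice $\mathcal W=\{0\}$, $\eta=1$ and $r\ge N$ gives purely Gaussian noise in any dimension. Every step then ends at the end of a block, so only levels $0,\dots,r$ appear in the output. With the least such $r$ satisfying (6), both errors are $O(\log T)$ for fixed $\epsilon,\delta,K$. This matches Theorem 3.

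### 3.2 Proof of Lower Bounds

We may assume that the error in question is finite. We may also assume $T\ge256$, since for smaller $T$ the claims are trivial once $c$ is small.

#### 3.2.1 Proof of the Lower Bound in Theorem 1

Let $E=1+\mathsf{mse}(\mathcal A)$, and take $Z$ from Lemma 2. Reorder the coordinates so that $\mathbb E|Z[:,1]|^2\le TE$. Let $q$ be the first decoder of Lemma 1. Put

$$\tau^2=\frac1{256d},\qquad s^2=\frac{128\pi^2E}{\log^2T},\qquad\alpha=\frac{\tau^2}{s^2},\qquad\mathcal I=\frac d2\log(1+\alpha).$$

We give the targeted record the random value $g=\frac34e_1+u$, where $u\sim\mathcal N(0,\tau^2\mathbb I_d)$ is independent of $Z$ and $J$. If $|u|\le1/4$, then $|g|\le1$ and $g[1]\ge1/2$.

**The test.** Let $\phi_V$ be the density of $\mathcal N(0,V\mathbb I_d)$, and let $\kappa(y,u)=\phi_{s^2}(y-u)/\phi_{s^2+\tau^2}(y)$. For $Y\in\mathbb R^{T\times d}$, define

$$G(Y,u)=\sum_{j<T}q_{Y[:,1]}(j)\ \kappa\Big(\frac{(QY)[j,:]}{H_{T-j}}-\frac34e_1,\ u\Big).$$

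**Without the record.** For every $y$, we have $\mathbb E_u\kappa(y,u)=1$. Thus $\mathbb E_uG(Y,u)\le1$ for every fixed $Y$, and

$$\Pr[G(Z,u)\ge\lambda]\le1/\lambda\qquad\text{for all }\lambda>0. \tag{12}$$

**With the record.** Let $Y=Z+h_Jg^\top$. By (2), when $J<T$, the term $j=J$ of $G(Y,u)$ equals

$$q_{Y[:,1]}(J)\,\kappa(u+\Delta,u),\qquad\text{where }\Delta=(QZ)[J,:]/H_{T-J}.$$

The vector $\Delta$ is independent of $u$. Consider the following five conditions. For each one, the probability that it fails while the earlier ones hold is at most $1/16$.

1. $|u|\le1/4$. This follows from Markov's inequality, since $\mathbb E|u|^2=1/256$.
2. $H_{T-J}\ge\frac12\log T$. By (2), this fails with probability at most $T^{-1/2}$.
3. $|(QZ)[J,:]|^2\le16\pi^2dE$. The left side has expectation at most $\pi^2dE$, because $\|Q\|\le\pi$.
4. $\log(1/q_{Y[:,1]}(J))\le16C_0E$. This follows from Lemma 1 with $a=g[1]$ and Markov's inequality.
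5. $\langle u,\Delta\rangle/(s^2+\tau^2)\ge-4\sqrt{\mathcal I}$. Conditions 2 and 3 give $|\Delta|^2\le ds^2/2$. Given such a $\Delta$, the left side is centered, with variance at most $\frac d2\cdot\frac{\alpha}{(1+\alpha)^2}\le\mathcal I$. Now apply Chebyshev's inequality.

All five conditions thus hold with probability at least $11/16$. When they do, the inequality $\frac\alpha{1+\alpha}\le\log(1+\alpha)$ gives

$$\log\kappa(u+\Delta,u)=\mathcal I-\frac{|\Delta|^2}{2s^2}\cdot\frac\alpha{1+\alpha}+\frac{2\langle u,\Delta\rangle+|u|^2}{2(s^2+\tau^2)}\ \ge\ \frac{\mathcal I}2-4\sqrt{\mathcal I}\ \ge\ \frac{\mathcal I}4-16 .$$

In that case, $G(Y,u)\ge\lambda:=\exp(\mathcal I/4-16-16C_0E)$.

**Conclusion.** Apply (5) for each $u$ with $|u|\le1/4$, integrate over $u$, and use (12). This gives $11/16\le e/\lambda+1/2$, so $\lambda\le16e/3$. Therefore $\mathcal I=O(E)$, that is,

$$d\log\Big(1+\frac{c_2\log^2T}{dE}\Big)\le C_2E. \tag{13}$$

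If $E\ge c_2\log T$, then $E\ge c_2B(T,d)$, because $B(T,d)\le\log T$. Otherwise, the left side of (13) is at least $B(T,d)$. In both cases, $E\ge cB(T,d)$. ∎

#### 3.2.2 Proof of the Lower Bound in Theorem 2

Let $A=1+\mathsf{err}_\infty(\mathcal A)$, and take $Z$ from Lemma 2. Repeat the argument above with $d=1$, the second decoder of Lemma 1, and $E=2^{11}A^2$. Only conditions 3 and 4 need attention.

With probability at least $31/32$, we have $\|Z\|_\infty\le32A$. Given such a $Z$, the mean of $|(QZ)[J]|^2$ over $J$ is at most $\pi^2(32A)^2$. So $|(QZ)[J]|^2$ exceeds $32\pi^2(32A)^2=16\pi^2E$ with conditional probability at most $1/32$. Thus condition 3 again fails with probability at most $1/16$.

In condition 4, Lemma 1 now allows the threshold $16C_0A$. In place of (13), we obtain

$$\log\Big(1+\frac{c_3\log^2T}{A^2}\Big)\le C_3A.$$

Either $A\ge\sqrt{c_3\log T}$, or the left side is at least $\log(1+\log T)$. In both cases, $A\ge c\log(1+\log T)$. ∎

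#### 3.2.3 Proof of Theorem 3

Restrict attention to the coordinate with the least mean squared error, so that $Z\in\mathbb R^T$. Comparing the empty dataset with a single record gives (5) with $g=1$. Adding an arbitrarily small independent Gaussian noise preserves (5), so we may assume that the covariance $\Sigma$ of $Z$ is invertible. Put $\Gamma_j=h_j^\top\Sigma^{-1}h_j$ and $\lambda=\log T+3$, and consider the event

$$\max_j\ \frac{h_j^\top\Sigma^{-1}(Y-\mathbb EZ)}{\sqrt{\Gamma_j}}>\sqrt{2\lambda}.$$

For $Y=Z$, it has probability at most $Te^{-\lambda}=e^{-3}$. For $Y=Z+h_j$ with $\sqrt{\Gamma_j}\ge\sqrt{2\lambda}+2$, it has probability at least $0.97$. By (5), the fraction of such $j$ is at most $(e^{-2}+1/2)/0.97<2/3$. Hence at least $T/3$ indices satisfy $\Gamma_j\le4\lambda+8$.

Let $J'$ be uniform on these indices and independent of $Z$, and let $Y=Z+h_{J'}/2$. The Kullback–Leibler divergence of $Z+h_j/2$ from $Z$ is $\Gamma_j/8$. So the mutual information between $J'$ and $Y$ is at most $\lambda/2+1$, and the conditional entropy satisfies

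$$\mathrm H(J'\mid Y)\ge\log(T/3)-\lambda/2-1\ge\tfrac12\log T-4.$$

By Gibbs' inequality, $\mathrm H(J'\mid Y)\le\mathbb E\log(1/q_Y(J'))$ for every decoder. Lemma 1 with $a=1/2$ bounds this expectation by $3C_0(1+\mathbb E|Z|^2/T)$ for the first decoder, and by $3C_0(1+\mathbb E\|Z\|_\infty)$ for the second. Both claims follow. ∎
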